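\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\nt}{{\sim}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\RD}[1]{\llbracket #1\rrbracket_{\mathsf{RD}}}
\newcommand{\ERD}[1]{\llbracket #1\rrbracket^{\lnot}_{\mathsf{RD}}}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\att}{\mathsf{att}}
\newcommand{\rem}{\mathsf{rem}}
\newcommand{\code}{\mathsf{code}}

\title{On the Cost of Eliminating Strong Negation\\ from Logic Program Updates}
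\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slota, Bal\'a\v{z} and Leite showed that the two known ways of translating
strong negation out of a sequence of logic program updates are both defective.
They therefore built strong negation directly into the refined dynamic stable
model semantics. We ask whether their semantics can nevertheless be translated
back into the refined semantics, each program separately, and at what cost.

For propositional non-disjunctive programs over $n$ atoms, the answer depends
on whether the sequence may grow. If each update may become two consecutive
updates, there is an exact rule-by-rule translation of linear size whose only
atoms are the $2n$ objective literals. If each update must remain one update,
no position-independent rule-by-rule translation satisfies early recovery,
fact update and causal rejection, however many atoms it adds. Exact
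length-preserving translations that process whole programs do exist. The least
number of atoms with which one of them handles sequences of all lengths is
$(2+o(1))\,n\log_2 n$. Our translation attaining this number has exponential
size. For rule bodies of size at most a fixed $w\geq 1$, $\Theta(n\log n)$
atoms are necessary and suffice in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a single answer-set program, strong negation is easy to remove: one reads
$\lnot p$ as a new atom and forbids it to hold together with $p$ \cite{GL91}.
In a sequence of programs, each updating its predecessors, strong negation has
a second job. Under semantics based on causal rejection
\cite{ALPPP00,EFST02,Leite03,ABBL05,BABH05}, a new rule for $\lnot p$ must
also override older rules for $p$. (See \cite{LS23} for a survey of these
semantics.)

Two transformations delegate this job to default negation in rule heads
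\cite{AP96,Leite03}. Slota, Bal\'a\v{z} and Leite \cite{SBL14} found a defect
in each. Under the first, an empty update can create models. Under the second,
a contradiction can survive an update that withdraws one of its sides, in
violation of what they call the \emph{early recovery principle}. Their remedy
was to extend the refined dynamic stable model semantics of \cite{ABBL05}, or
\emph{RD-semantics}, with a native treatment of strong negation.

The failure of two transformations does not tell us whether a third could
succeed. Does native strong negation add anything that the RD-semantics cannot
simulate, update by update? The following example isolates what a simulation
has to reproduce. We write $\nt$ for default negation.

\begin{example}[Replacing a justification]\label{ex:replace}
Let
\[
 P=\{p.,\ \lnot p.\},\quad P'=\{p\leftarrow q.,\ \lnot p.\},\quad
 Q=\{\nt\lnot p.,\ q\leftarrow p.\},\quad Q'=\{\nt\lnot p.,\ q.\}.
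\]
Under the semantics of \cite{SBL14}, $\{p,q\}$ is a model of $\seq{P,Q}$:
once $\lnot p$ is withdrawn, the fact $(p.)$ can be used. It is not a model of
$\seq{P,P',Q}$, because $P'$ overrides that fact and what remains is circular.
It is a model of $\seq{P,P',Q'}$, where $p$ follows from the rule in $P'$.
Thus $P'$ removes the old justification of $p$ and installs a new one in a
single step.
\end{example}

Under the RD-semantics, a program that overrides the old rules for a literal
disables its own rules for that literal as well. Replacement takes two steps.
We show that two steps are indeed enough, and we determine the cost of
insisting on one. The results are as follows, where $n$ is the number of atoms
and logarithms are binary:
\begin{itemize}
\item the semantics of \cite{SBL14} is captured exactly by a linear,
 rule-by-rule transformation that turns each update into two and uses only the
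 objective literals as atoms (Theorem~\ref{thm:two});
\item no position-independent rule-by-rule transformation with one step per
 update satisfies early recovery, fact update and causal rejection, even with
 infinitely many auxiliary atoms (Theorem~\ref{thm:rulewise});
\item an exact transformation with one step per update, which may process each
 program as a whole and has no size limit, needs $(2+o(1))\,n\log n$ atoms,
 and this many suffice. The lower bound holds as soon as infinitely many
 positions of the sequence, however sparse, get a single step
 (Theorems~\ref{thm:lower} and~\ref{thm:upper});
\item for bodies of size at most a fixed $w\geq1$, the number of atoms needed
 is still $\Theta(n\log n)$, and this order is attained in polynomial time
 (Theorems~\ref{thm:lower} and~\ref{thm:poly}).
\end{itemize}

The closest earlier results are the two counterexamples in \cite{SBL14}, each
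of which concerns one particular transformation. Whole update sequences can be
compiled into one program using atoms indexed by positions
\cite{ALPPP00,EFST02}, and for two earlier semantics they can be condensed
into a program from a richer class \cite{SL13}. In our setting the output is
again an update sequence, and each update is translated without access to the
others. Kahle \cite{Kahle21} studies the opposite direction, interpreting
default negation by explicit negation and updates. We borrow from Janhunen
\cite{Jan06} both the method of comparing formalisms by faithful modular
translations and the idea of storing levels in binary. Our lower bounds adapt
fooling set and rectangle arguments from communication complexity \cite{KN97}.

Section~\ref{sec:background} recalls the two semantics and defines
transformations. Section~\ref{sec:two} presents the two-step transformation,
Section~\ref{sec:one} treats one-step transformations, and
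Section~\ref{sec:conclusion} concludes.\footnote{Proofs are collected in
Appendix~\ref{app:proofs}.}

\section{Background}\label{sec:background}

We first fix notation, mostly following \cite{SBL14}, and then put the two
semantics into a common form.

\subsection{Logic Programs}

Let $\A$ be a set of $n\geq 1$ atoms. Asymptotic statements refer to
$n\to\infty$, with absolute implied constants. The \emph{objective literals}
form the set $\Lit=\A\cup\{\lnot p\mid p\in\A\}$. A \emph{literal} is an
objective literal $l$ or a \emph{default literal} $\nt l$. Two equal negations
cancel. A \emph{rule} $(L\leftarrow B.)$ has a literal $L$ as its head and a
finite set of literals $B$ as its body. It is a \emph{fact} if $B=\emptyset$.
A \emph{program} is a set of rules, and it has \emph{width} at most $w$ if no
body has more than $w$ literals. An \emph{interpretation} is a set
$J\subseteq\Lit$ containing no pair $p,\lnot p$. The literals true in $J$ form
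the set $J^*=J\cup\{\nt l\mid l\in\Lit\setminus J\}$, so $|J^*|=2n$.

A \emph{generalised program} over a set of atoms $X$ uses only the literals
$x$ and $\nt x$ with $x\in X$. Its interpretations are all sets $I\subseteq
X$, and $I^*=I\cup\{\nt x\mid x\in X\setminus I\}$. We allow $\Lit\subseteq
X$, in which case $p$ and $\lnot p$ are unrelated atoms. In either setting, a
rule is \emph{applicable} in an interpretation if all its body literals are
true.

\subsection{Rule Updates}

A \emph{dynamic logic program} (DLP) is a non-empty finite sequence of
programs, and a \emph{generalised DLP} is such a sequence of generalised
programs. Occurrences of a rule in different components are kept distinct.

\begin{definition}[RD-semantics \cite{ABBL05}]\label{def:rd}
Let $\bG=\seq{G_i}_{i<m}$ be a generalised DLP over $X$ and let $I\subseteq
X$. A rule of $G_i$ with head $L$ is \emph{rejected} if some $G_j$ with $j\geq
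i$ has an applicable rule with head $\nt L$. Let $H$ consist of the rules that
are not rejected, together with the facts $(\nt x.)$ for those $x\in X$ that
are not the head of any applicable rule of $\bG$. Then $I\in\RD{\bG}$ if $I^*$
is the least model of $H$, with literals read as propositional atoms.
\end{definition}

With strong negation, the literals in conflict with a given one are
$\overline{l}=\{\nt l,\lnot l\}$ and $\overline{\nt l}=\{l\}$.

\begin{definition}[Extended RD-semantics \cite{SBL14}]
Let $\bP=\seq{P_i}_{i<m}$ be a DLP, $J$ an interpretation and $S$ a set of
literals. A rule of $P_i$ with head $L$ belongs to $\rem(\bP,S)$ unless some
$P_j$ with $j>i$ has a rule with head in $\overline L$ and body included in
$S$. A literal $L$ belongs to $T_{\bP,J}(S)$ if
\begin{enumerate}
\item some rule in $\rem(\bP,J^*)\cup\{(\nt l.)\mid l\in\Lit\setminus J\}$ has
 head $L$ and body included in $S$, and
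\item no rule in $\rem(\bP,S)$ has its head in $\overline L$ and body included
 in $J^*$.
\end{enumerate}
Then $J\in\ERD{\bP}$ if $J^*=\bigcup_{k\geq0}T^k_{\bP,J}(\emptyset)$.
\end{definition}

It is shown in \cite{SBL14} that this semantics satisfies the following
principles, among others.
\begin{description}
\item[Early recovery:] Let $P$ be a set of facts and $U$ a satisfiable set of
 facts. Suppose that for all $(L.),(K.)\in P$ with $K\in\overline L$, some
 fact of $U$ has its head in $\overline L\cup\overline K$. Then $\seq{P,U}$
 has a model.
\item[Fact update:] A sequence of satisfiable sets of facts has exactly one
 model. It contains $l$ if and only if some component contains $(l.)$ and no
 later one contains $(\lnot l.)$ or $(\nt l.)$.
\item[Causal rejection:] If a rule is applicable in a model but its head $L$
 is false, then a later component has an applicable rule with head in
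 $\overline L$.
\end{description}

\subsection{A Common Form for the Two Semantics}

Both semantics can be expressed by comparing positions in the sequence. Given
a DLP $\bP$, put $P_{-1}=\{(\nt l.)\mid l\in\Lit\}$ and
\[
 t_S(L)=\max\{\,i\geq-1\mid (L\leftarrow B.)\in P_i
        \text{ for some }B\subseteq S\,\},\qquad \max\emptyset=-\infty .
\]
For a generalised DLP $\bG$, define $u_S(L)$ in the same way, with
$G_{-1}=\{(\nt x.)\mid x\in X\}$. When $J$ or $I$ is fixed, we write
$t=t_{J^*}$ and $u=u_{I^*}$. The following operators, on subsets of $I^*$ and
of $J^*$ respectively, are monotone:
\begin{align*}
 \Psi(S)={}&\{\,L\in I^*\mid u_S(L)>u(\nt L)\,\},\\
 \Phi(S)={}&\{\,\nt l\mid l\in\Lit\setminus J,\
              \max(t_S(\nt l),t_S(\lnot l))>t(l)\,\}\\
   &\cup\{\,l\in J\mid t_S(l)>t(\nt l),\ t_S(l)\geq t(\lnot l),\
              \nt\lnot l\in S\,\}.
\end{align*}
We write $\lfp$ for the least fixed point.

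\begin{proposition}\label{prop:form}
$I\in\RD{\bG}$ if and only if $\lfp\Psi=I^*$. Likewise, $J\in\ERD{\bP}$ if and
only if $\lfp\Phi=J^*$.
\end{proposition}

Exactly one comparison above is non-strict, namely $t_S(l)\geq t(\lnot l)$. It
is responsible for the behaviour in Example~\ref{ex:replace}.

\subsection{Transformations}

\begin{definition}[Transformation]
A \emph{transformation} $\tau$ consists of a set of atoms $X$, a
\emph{decoding} $\delta:2^X\to2^{\Lit}$ and, for every position $i\geq0$, a
number $k_i\geq1$ and a map $\tau_i$ from programs over $\A$ to sequences of
$k_i$ generalised programs over $X$. For $\bP=\seq{P_i}_{i<m}$, let
$\tau(\bP)$ be the concatenation of $\tau_0(P_0),\dots,\tau_{m-1}(P_{m-1})$.
The semantics \emph{induced} by $\tau$ assigns to $\bP$ the set
$\{\delta(I)\mid I\in\RD{\tau(\bP)}\}$. We call $\tau$
\begin{itemize}
\item \emph{$k$-step} if $k_i=k$ for all $i$;
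\item \emph{uniform} if $\tau_i$ does not depend on $i$;
\item \emph{rule-wise} if it is uniform and $\tau_0(P\cup Q)$ is always the
 componentwise union of $\tau_0(P)$ and $\tau_0(Q)$;
\item \emph{faithful} if the induced semantics assigns $\ERD{\bP}$ to every
 DLP $\bP$.
\end{itemize}
It is \emph{faithful on} a class of programs if the last condition holds for
all DLPs with components in that class. It then need only be defined on that
class.
\end{definition}

The decoding is arbitrary, and the definition places no limit on size or
running time. The transformations of \cite{AP96} and \cite{Leite03} are,
respectively,
\[
 P^\dagger=P\cup\{(\nt\lnot l\leftarrow l.)\mid l\in\Lit\},\qquad
 P^\ddagger=P\cup\{(\nt\lnot l\leftarrow B.)\mid l\in\Lit,\
                   (l\leftarrow B.)\in P\}.
\]
Both are rule-wise and one-step, with $X=\Lit$ and the identity as decoding.

\section{Eliminating Strong Negation in Two Steps}\label{sec:two}

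In $P^\ddagger$, the rule $(\nt\lnot l\leftarrow B.)$ is in the same component
as the rule it comes from, so it also rejects rules for $\lnot l$ from that
component. We move it to a separate update just before $P$. We also split each
rule for $l$ according to the truth value of $\lnot l$.

\begin{definition}[Two-step transformation]
For a program $P$, with $l$ ranging over $\Lit$, let
\begin{align*}
 P^\flat={}&\{(\nt\lnot l\leftarrow B.)\mid(l\leftarrow B.)\in P\},\\
 P^\sharp={}&\{(l\leftarrow B,\nt\lnot l.),\ (l\leftarrow B,\lnot l.)
               \mid(l\leftarrow B.)\in P\}
        \cup\{(\nt l\leftarrow B.)\mid(\nt l\leftarrow B.)\in P\}.
\end{align*}
For $\bP=\seq{P_i}_{i<m}$, let
$\bP^\circ=\seq{P_0^\flat,P_0^\sharp,\dots,P_{m-1}^\flat,P_{m-1}^\sharp}$,
a generalised DLP over $\Lit$.
\end{definition}

This transformation is rule-wise. It produces at most three rules from each
rule and adds at most one literal to a body.

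\begin{example}[Recovery]
The faulty sensor example of \cite{SBL14} is $\seq{P,U}$ with $P=\{p.,\ \lnot
p.\}$ and $U=\{\nt p.\}$. Here $U^\flat=\emptyset$, $U^\sharp=U$ and
\[
 P^\flat=\{\nt\lnot p.,\ \nt p.\},\qquad
 P^\sharp=\{p\leftarrow\nt\lnot p.,\ \ p\leftarrow\lnot p.,\ \
            \lnot p\leftarrow\nt p.,\ \ \lnot p\leftarrow p.\}.
\]
The last update rejects both rules for $p$. The rule $(\lnot p\leftarrow\nt
p.)$ rejects the older fact $(\nt\lnot p.)$, and the only RD-model is
$\{\lnot p\}$, as intended.
\end{example}

\begin{example}[Why rules are split]
For the same $P$, neither $\seq{P}$ nor $\seq{P,\{\nt\lnot p\leftarrow p.\}}$
has an extended RD-model. If we used $P$ in place of $P^\sharp$, the second
DLP would get the model $\{p\}$, in which $p$ itself justifies the withdrawal
of $\lnot p$. If we omitted the rules $(l\leftarrow B,\lnot l.)$, the first
DLP would get the model $\{p\}$.
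\end{example}

\begin{theorem}\label{thm:two}
For every DLP $\bP$, $\RD{\bP^\circ}=\ERD{\bP}$.
\end{theorem}

In particular, the RD-models of $\bP^\circ$ are consistent without any added
constraints, and any implementation of the RD-semantics computes the extended
one after a linear preprocessing.

\section{Eliminating Strong Negation in One Step}\label{sec:one}

We now ask whether the second step can be saved. For transformations of the
kind considered in \cite{AP96,Leite03} it cannot, even if faithfulness is
weakened to three basic principles.

\begin{theorem}\label{thm:rulewise}
No rule-wise one-step transformation, over any finite or infinite set of
atoms, induces a semantics that satisfies early recovery, fact update and
causal rejection.
\end{theorem}

A uniform faithful one-step transformation must therefore look at several
rules together. It still has to reproduce Example~\ref{ex:replace}, and our
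main result says that this takes a superlinear number of atoms.

\begin{theorem}\label{thm:lower}
Let $\tau$ be a transformation over a finite set $X$ such that $k_i=1$ for
infinitely many $i$.
\begin{enumerate}
\item If $\tau$ is faithful on programs of width at most $1$, then
 $|X|\geq\frac12\log n!$.
\item If $\tau$ is faithful, then $|X|\geq 2n\log n-2n\log\log n-O(n)$.
\end{enumerate}
\end{theorem}

The proof rests on the following observation. Fix an RD-model, and suppose
that the translation of $P'$ contradicts the same true literals as the
translation of $P$. Inserting the former right after the latter then erases
nothing, so the model survives. In the source sequence, however, $P'$ may have
replaced all the justifications supplied by $P$. Hence the model and the set
of contradicted literals must together certify that the new justifications are
not circular. We show that such a certificate needs almost as many bits as a
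level mapping on the $2n$ objective literals.

Conversely, a transformation can guess a level mapping and check each update
against it.

\begin{theorem}\label{thm:upper}
There is a uniform faithful one-step transformation $\tau$ with $|X|\leq
2n\log n+O(n)$. Its decoding is $I\mapsto I\cap\Lit$, and for every DLP $\bP$
this is a bijection from $\RD{\tau(\bP)}$ to $\ERD{\bP}$.
\end{theorem}

\begin{corollary}
The least number of atoms of a faithful one-step transformation is
$(2+o(1))\,n\log n$, whether or not uniformity is required.
\end{corollary}

The programs constructed for Theorem~\ref{thm:upper} have exponential size.
Guessing one rule body for each objective literal instead gives an efficient
transformation, although its decoding need not be injective.

\begin{theorem}\label{thm:poly}
For every $w\geq1$ there is a uniform one-step transformation with $O(wn\log
n)$ atoms and decoding $I\mapsto I\cap\Lit$ that is faithful on programs of
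width at most $w$. It translates a program $P$ in time polynomial in $n$, $w$
and the size of $P$.
\end{theorem}

For fixed $w$, this number of atoms is optimal up to a constant factor by
Theorem~\ref{thm:lower}.

\section{Concluding Remarks}\label{sec:conclusion}

The extended RD-semantics is a transformational semantics after all, provided
that the overriding effect of a rule is allowed to precede the rule itself.
The resulting doubling of the sequence is optimal in a strong sense. By
Theorem~\ref{thm:lower}, for every $\varepsilon>0$ and all large $n$, a
faithful transformation with at most $(2-\varepsilon)\,n\log n$ atoms spends
at least two steps at all but finitely many positions.
Theorem~\ref{thm:rulewise} also explains the findings of \cite{SBL14}: no
repair of $P^\dagger$ or $P^\ddagger$ that stays rule-wise and one-step could
have met the principles required there.

Two quantitative questions remain open. The bounds in
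Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a term of order
$n\log\log n$. Also, for programs of unrestricted width, Theorem~\ref{thm:poly}
with $w=4n$ gives a polynomial-time transformation with $O(n^2\log n)$ atoms,
and we do not know whether $O(n\log n)$ atoms are compatible with polynomial
size in that case.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:restrict}
Let $T$ be a monotone operator on sets of literals. Let $M$ contain exactly
one literal from each pair $L,\nt L$, and suppose that $T(M)$ contains no such
pair. Put $T'(S)=T(S)\cap M$ for $S\subseteq M$. Then $\lfp T=M$ if and only
if $\lfp T'=M$.
\end{lemma}
\begin{proof}
Either equation implies $M\subseteq T(M)$, and hence $T(M)=M$. Then $\lfp
T\subseteq M$, and by monotonicity $T$ and $T'$ agree on all subsets of $M$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:form}.} \emph{$I\in\RD{\bG}$ if and
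only if $\lfp\Psi=I^*$, and $J\in\ERD{\bP}$ if and only if $\lfp\Phi=J^*$.}

\begin{proof}
Let $H$ be as in Definition~\ref{def:rd}. A rule of $G_i$ with head $L$
belongs to $H$ exactly when $i>u(\nt L)$. This includes the case $i=-1$. So
the immediate consequence operator of $H$ maps $S$ to $\{L\mid u_S(L)>u(\nt
L)\}$. Its value at $I^*$ contains no pair $L,\nt L$, and
Lemma~\ref{lem:restrict} gives the first claim.

For the second claim, $T=T_{\bP,J}$ is monotone because $\rem(\bP,S)$ shrinks
as $S$ grows. As there are finitely many literals, the union of its iterates
is $\lfp T$. If $l\in T(J^*)$, then $\rem(\bP,J^*)$ has an applicable rule
with head $l$, so $\nt l\notin T(J^*)$. By Lemma~\ref{lem:restrict}, it
suffices to show that $T'(S)=T(S)\cap J^*$ and $\Phi$ have the same fixed
points.

Let $S\subseteq J^*$. A rule of $P_i$ with head $L$ is in $\rem(\bP,S)$
exactly when $t_S(K)\leq i$ for all $K\in\overline L$. Call $L$ \emph{cleared}
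if $\rem(\bP,S)$ has no applicable rule with head $L$. Equivalently,
\[
 t(L)<0\quad\text{or}\quad t(L)<\max\{t_S(K)\mid K\in\overline L\}.
\]
For $l\notin J$ we have $\nt l\in T(S)$ if and only if $l$ is cleared. Since
$t(l)<0$ means $t(l)=-\infty$, while $t_S(\nt l)\geq-1$, this is equivalent to
$\nt l\in\Phi(S)$.

For $l\in J$ we have $l\in T(S)$ if and only if
\[
 \text{(i) } t_S(l)\geq\max(t(\nt l),t(\lnot l)),\qquad
 \text{(ii) } \nt l\text{ is cleared},\qquad
 \text{(iii) } \lnot l\text{ is cleared}.
\]
Here (i) forces $t_S(l)\geq0$, because $t(\nt l)\geq-1$. Given (i), condition
(ii) therefore says $t_S(l)>t(\nt l)$. Since $\lnot l\notin J$, condition
(iii) says $\nt\lnot l\in T'(S)$.

So $T'$ and $\Phi$ agree on default literals, and differ only in that $T'$
tests $\nt\lnot l\in T'(S)$ where $\Phi$ tests $\nt\lnot l\in S$. At a fixed
point of either operator these tests are equivalent.
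\end{proof}

From now on we use Proposition~\ref{prop:form} without mention.

\medskip
\noindent\textbf{Theorem~\ref{thm:two}.} \emph{For every DLP $\bP$,
$\RD{\bP^\circ}=\ERD{\bP}$.}

\begin{proof}
Suppose that $I\subseteq\Lit$ contains both $p$ and $\lnot p$. Every
applicable rule of $\bP^\circ$ with one of them as its head has the other in
its body. So $I^*\setminus\{p,\lnot p\}$ is closed under $\Psi$, and $I$ is
not an RD-model.

Now let $I=J$ be an interpretation and let $S\subseteq J^*$. We show that
$\Psi(S)=\Phi(S)$. The programs $P_i^\flat$ and $P_i^\sharp$ have positions
$2i$ and $2i+1$, and the default facts have position $2(-1)+1$. Hence
\[
 u_S(\nt l)=\max\bigl(2t_S(\nt l)+1,\ 2t_S(\lnot l)\bigr),\qquad
 u(l)=2t(l)+1 .
\]
The second equation holds because exactly one of the two rules in $P_i^\sharp$
obtained from $(l\leftarrow B.)$ is applicable if $B\subseteq J^*$, and neither
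is otherwise.

For $l\notin J$, the inequality $u_S(\nt l)>u(l)$ thus holds exactly when
$t_S(\nt l)>t(l)$ or $t_S(\lnot l)>t(l)$, that is, when $\nt l\in\Phi(S)$.

For $l\in J$ we have $\lnot l\notin S$. So $u_S(l)=2t_S(l)+1$ if $\nt\lnot
l\in S$, and $u_S(l)=-\infty$ otherwise. Therefore $u_S(l)>u(\nt l)$ holds
exactly when $\nt\lnot l\in S$, $t_S(l)>t(\nt l)$ and $t_S(l)\geq t(\lnot l)$,
that is, when $l\in\Phi(S)$.
\end{proof}

For a generalised program $G$ and $I\subseteq X$, let
\[
 \att(G,I)=\{\,L\in I^*\mid G\text{ has an applicable rule with head }\nt L\,\}.
\]
We say that $G$ \emph{attacks} these literals. For finite $X$ and fixed $I$,
this set has at most $2^{|X|}$ possible values.

\begin{lemma}\label{lem:edit}
Let $\bG$ be a generalised DLP.
\begin{enumerate}
\item[(a)] If $I\in\RD{\bG}$, then $I$ remains an RD-model when a component
 $G\cup G'$ is replaced by two consecutive components $G,G'$.
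\item[(b)] If $I\in\RD{\bG}$, then $I$ remains an RD-model when a program $G'$
 is inserted immediately after a component $G$ with
 $\att(G',I)\subseteq\att(G,I)$.
\item[(c)] Deleting a component that occurs again later does not change the
 set of RD-models.
\end{enumerate}
\end{lemma}
\begin{proof}
A literal $L\in I^*$ belongs to $\Psi(S)$ exactly when it has a
\emph{witness}: a rule with head $L$ and body included in $S$, in some $G_i$
with $i\geq-1$, such that no $G_j$ with $j\geq i$ attacks $L$.

In (a), every witness remains a witness. The same holds in (b): if a witness
for $L$ precedes $G'$, then $G$ does not attack $L$, so neither does $G'$. In
both cases $\Psi$ can only grow, so its least fixed point remains $I^*$.

In (c), a witness in the deleted component can be replaced by its later copy,
and every attack by the deleted component is repeated by that copy. So $\Psi$
is unchanged for every $I$.
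\end{proof}

\noindent\textbf{Theorem~\ref{thm:rulewise}.} \emph{No rule-wise one-step
transformation induces a semantics that satisfies early recovery, fact update
and causal rejection.}

\begin{proof}
Suppose that $\tau$ does. By early recovery, the translation of
$\seq{\{\lnot p.,\ p.\},\{\nt p.\}}$ has an RD-model $I$. Since $\nt
p\notin\overline{\lnot p}$, causal rejection gives $\lnot p\in\delta(I)$. The
first component of the translation is $\tau_0(\{\lnot
p.\})\cup\tau_0(\{p.\})$. By Lemma~\ref{lem:edit}(a), $I$ is also an RD-model
of the translation of $\seq{\{\lnot p.\},\{p.\},\{\nt p.\}}$. Fact update now
gives $\delta(I)=\emptyset$, a contradiction.
\end{proof}

The next two lemmas prepare the lower bounds.

\begin{lemma}\label{lem:insert}
Let $\mathcal C$ be a class of programs containing $\emptyset$. Let $\tau$ be
faithful on $\mathcal C$, with $X$ finite and $k_i=1$ for infinitely many $i$.
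Then there is a position $i$ with $k_i=1$ and the following property. Whenever
$P,Q\in\mathcal C$ and $J\in\ERD{\seq{P,Q}}$, there is $I\subseteq X$ such
that, for all $P'\in\mathcal C$,
\[
 \att(\tau_i(P'),I)=\att(\tau_i(P),I)\quad\text{implies}\quad
 J\in\ERD{\seq{P,P',Q}} .
\]
\end{lemma}
\begin{proof}
There are finitely many generalised programs over $X$. So for some $i_0$,
every program that occurs in some $\tau_s(\emptyset)$ with $s\geq i_0$ does so
for infinitely many $s$. There are also finitely many maps from $\mathcal C$
to generalised programs over $X$. Choose $j>i\geq i_0$ with $k_i=k_j=1$ and
$\tau_i=\tau_j$ on $\mathcal C$. Then choose $g>j$ such that every program
occurring in some $\tau_s(\emptyset)$ with $i<s\leq j$ also occurs in some
$\tau_{s'}(\emptyset)$ with $j<s'<g$.

Let $\bP$ have length $g+1$, with $P$ at position $i$, $Q$ at position $g$ and
$\emptyset$ elsewhere. Let $\bP'$ be the same except that it has $P'$ at
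position $j$. Empty components do not affect $\Phi$, so $\bP$ and $\bP'$ have
the same extended RD-models as $\seq{P,Q}$ and $\seq{P,P',Q}$, respectively.

Let $\bG_1$ and $\bG_2$ be the parts of $\tau(\bP)$ that come from positions
before $i$ and after $j$. By Lemma~\ref{lem:edit}(c) and the choice of $g$,
\[
 \RD{\tau(\bP)}=\RD{\seq{\bG_1,\tau_i(P),\bG_2}},\qquad
 \RD{\tau(\bP')}=\RD{\seq{\bG_1,\tau_i(P),\tau_i(P'),\bG_2}} .
\]
By faithfulness, the first set contains some $I$ with $\delta(I)=J$, and this
$I$ is chosen independently of $P'$. If the two sets of attacked literals are
equal, Lemma~\ref{lem:edit}(b) puts $I$ in the second set as well. Hence
$J\in\ERD{\bP'}$.
\end{proof}

We apply this with $J=\A$, for which $\A^*=\{p,\nt\lnot p\mid p\in\A\}$. Put
$E=\{(\lnot p.)\mid p\in\A\}$. Below, $F$ and $F'$ denote programs with all
heads in $\A$, and $Q$ denotes a program with all heads in $\A^*$. We say that
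$(F,Q)$ \emph{succeeds} if $\A^*$ is the least set $S$ satisfying the
following closure conditions for all $p\in\A$:
\begin{enumerate}
\item[(C1)] if $Q$ has a rule with head $p$ or $\nt\lnot p$ and body included
 in $S$, then $\nt\lnot p\in S$;
\item[(C2)] if $\nt\lnot p\in S$ and $F\cup Q$ has a rule with head $p$ and
 body included in $S$, then $p\in S$.
\end{enumerate}

\begin{lemma}\label{lem:succeed}
$\A\in\ERD{\seq{F\cup E,Q}}$ if and only if $(F,Q)$ succeeds, and
$\A\in\ERD{\seq{F\cup E,F'\cup E,Q}}$ if and only if $(F',Q)$ succeeds.
\end{lemma}
\begin{proof}
In both DLPs, $t(\nt p)=-1$ and $t(\lnot p)$ is the position just before $Q$,
for every $p\in\A$. So the clause of $\Phi$ for $\nt\lnot p$ asks for a rule
of $Q$, as in (C1). The clause for $p$ asks for $\nt\lnot p\in S$ and a rule
in one of the last two components, as in (C2).
\end{proof}

\noindent\textbf{Theorem~\ref{thm:lower}.} \emph{Let $X$ be finite and $k_i=1$
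for infinitely many $i$. If $\tau$ is faithful on programs of width at most
$1$, then $|X|\geq\frac12\log n!$. If $\tau$ is faithful, then $|X|\geq2n\log
n-2n\log\log n-O(n)$.}

\begin{proof}
Let $N=|X|$. Let $\mathcal C$ be the class of programs of width at most $1$ in
the first part and of all programs in the second. Take $i$ from
Lemma~\ref{lem:insert} and put $R(F,I)=\att(\tau_i(F\cup E),I)$. There are at
most $4^N$ pairs $(I,R(F,I))$. For $F,F',Q\in\mathcal C$, the last two lemmas
give:
\begin{quote}
$(*)$\quad If $(F,Q)$ succeeds, there is $I\subseteq X$ such that $(F',Q)$
succeeds for every $F'$ with $R(F',I)=R(F,I)$.
\end{quote}

\emph{Part 1.} For an enumeration $\alpha=(p_1,\dots,p_n)$ of $\A$, let
\[
 F_\alpha=\{p_1.\}\cup\{(p_{j+1}\leftarrow p_j.)\mid 1\leq j<n\},\qquad
 Q_\alpha=\{\nt\lnot p_1.\}\cup
          \{(\nt\lnot p_{j+1}\leftarrow p_j.)\mid 1\leq j<n\}.
\]
Then $(F_\alpha,Q_\alpha)$ succeeds. Let $I_\alpha$ be given by $(*)$. If
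another enumeration $\beta$ first differs from $\alpha$ at place $j$, then
$\{p_1,\dots,p_{j-1},\nt\lnot p_1,\dots,\nt\lnot p_j\}$ satisfies (C1) and
(C2) for $(F_\beta,Q_\alpha)$, so this pair does not succeed. Hence the map
$\alpha\mapsto(I_\alpha,R(F_\alpha,I_\alpha))$ is injective, and $n!\leq4^N$.

\emph{Part 2.} We may assume that $n$ is large and that $N\leq2n\log n$. Put
\[
 h=\lfloor n/\log n\rfloor,\qquad b=\lfloor n/h\rfloor-2,\qquad r=2h,
\]
so that $n-3h\leq bh\leq n-r$. Fix distinct atoms $q_1,\dots,q_r$ and a set
$D$ of $bh$ other atoms.

A \emph{schedule} is a sequence $\pi=(W_1,\dots,W_r)$ of sets of size $b$ such
that $W_1,\dots,W_h$ partition $\{\nt\lnot p\mid p\in D\}$ and
$W_{h+1},\dots,W_r$ partition $D$. Using $(bh)!\geq(bh/3)^{bh}$ and $b!\leq
b^b$, the number of schedules is
\begin{equation}\label{eq:count}
 \Lambda=\left(\frac{(bh)!}{(b!)^h}\right)^{2}\geq(h/3)^{2bh}.
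\end{equation}
Write $S_j=W_1\cup\dots\cup W_j$ and let $F_\pi=\{(q_j\leftarrow S_j.)\mid
1\leq j\leq r\}$. This program determines $\pi$. Let $Q_\pi$ consist of
\begin{itemize}
\item the facts $(L.)$ for $L\in W_1$, and the rules $(L\leftarrow q_{j-1}.)$
 for $L\in W_j$ and $2\leq j\leq r$;
\item the facts $(\nt\lnot q_j.)$ for $1\leq j\leq r$;
\item the facts $(p.)$ for all atoms $p\notin D\cup\{q_1,\dots,q_r\}$.
\end{itemize}
Let $\mathcal F$ be the union of all $F_\pi$. We claim that, for
$F\subseteq\mathcal F$,
\begin{equation}\label{eq:claim}
 (F,Q_\pi)\text{ succeeds}\quad\text{if and only if}\quad F_\pi\subseteq F .
\end{equation}
Suppose that $F_\pi\subseteq F$. The facts in the last two items yield all
$\nt\lnot q_j$, and both $\nt\lnot p$ and $p$ for the atoms $p$ in the last
item. The closure conditions then yield $W_1,q_1,W_2,q_2,\dots,W_r,q_r$ in
turn. Here (C2) applies to $p\in D$ because $\nt\lnot p\in S_h$ has been
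obtained earlier.

Suppose instead that $(q_j\leftarrow S_j.)\notin F$ for some $j$, and consider
\[
 Z=\A^*\setminus\bigl(\{q_j,\dots,q_r\}\cup W_{j+1}\cup\dots\cup W_r\bigr).
\]
A rule of $F$ with head $q_k$, where $k\geq j$, has a body of $kb$ literals
from $S_r$. As $Z\cap S_r=S_j$, this body could be included in $Z$ only if the
rule were $(q_j\leftarrow S_j.)$. The program $Q_\pi$ has no rule with head
$q_k$. The only rule with head $L\in W_k$, where $k>j$, needs $q_{k-1}\notin
Z$. If this $L$ is $\nt\lnot p$, then $p$ lies in a still later block, so the
rule for $p$ cannot be used in (C1) either. Thus $Z$ satisfies (C1) and (C2),
which proves~\eqref{eq:claim}.

For $F\subseteq\mathcal F$ and $I\subseteq X$, define the \emph{core}
\[
 K(F,I)=\bigcap\{\,F'\subseteq\mathcal F\mid R(F',I)=R(F,I)\,\}\subseteq F .
\]
There are at most $4^N$ distinct cores. By $(*)$ and~\eqref{eq:claim},
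\begin{equation}\label{eq:core}
 F_\pi\subseteq F\quad\text{implies}\quad
 F_\pi\subseteq K(F,I)\text{ for some }I\subseteq X .
\end{equation}
Call a core \emph{large} if it has more than $2N+r$ rules. Choose
$F\subseteq\mathcal F$ uniformly at random. The probability that $F$ includes
some large core is at most $4^N2^{-(2N+r+1)}=2^{-r-1}$. Each $F_\pi$ is
included in $F$ with probability $2^{-r}$. So for each $\pi$, with probability
at least $2^{-r-1}$, the set $F$ includes $F_\pi$ and no large core. By
averaging, some $F$ includes no large core and includes $F_\pi$ for at least
$2^{-r-1}\Lambda$ schedules.

For this $F$, every $K(F,I)$ has at most $2N+r$ rules, and so includes at most
$(2N+r)^r$ of the $r$-element sets $F_\pi$. There are $2^N$ choices of $I$,
so~\eqref{eq:core} gives
\[
 2^{-r-1}\Lambda\leq2^N(2N+r)^r .
\]
Since $r\leq2n/\log n$ and $N\leq2n\log n$, we have $r+1+r\log(2N+r)=O(n)$.
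Taking logarithms and using~\eqref{eq:count},
\[
 N\geq2(n-3h)\log(h/3)-O(n)=2n\log n-2n\log\log n-O(n).\qedhere
\]
\end{proof}

For the upper bound, a \emph{certificate} is a pair $c=(J,\lambda)$ of an
interpretation $J$ and a map $\lambda:J^*\to\{1,\dots,2n\}$. There are
$3^n(2n)^{2n}$ certificates. Put $S^c_k=\{L\in J^*\mid\lambda(L)\leq k\}$. We
call $c$ \emph{exact} for $\bP$ if, for every $L\in J^*$,
\[
 L\in\Phi\bigl(S^c_{\lambda(L)-1}\bigr)\qquad\text{and, if }\lambda(L)\geq2,
 \qquad L\notin\Phi\bigl(S^c_{\lambda(L)-2}\bigr).
\]

\begin{lemma}\label{lem:exact}
The map $(J,\lambda)\mapsto J$ is a bijection from the exact certificates for
$\bP$ to $\ERD{\bP}$.
\end{lemma}
\begin{proof}
We show that $c$ is exact if and only if $S^c_k=\Phi(S^c_{k-1})$ for all
$k\geq1$. These equations clearly imply exactness. Conversely, let $c$ be
exact. Monotonicity gives $S^c_k\subseteq\Phi(S^c_{k-1})$. If
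$L\in\Phi(S^c_{k-1})$ and $\lambda(L)>k$, then monotonicity gives
$L\in\Phi(S^c_{\lambda(L)-2})$, which is excluded.

As $S_0^c=\emptyset$, exactness therefore means that each $L\in J^*$ first
appears in $\Phi^k(\emptyset)$ at $k=\lambda(L)$. Since $|J^*|=2n$, such a
$\lambda$ exists exactly when $\lfp\Phi=J^*$, and it is then unique.
\end{proof}

Given $J$, $S\subseteq J^*$ and $L\in J^*$, the \emph{vote} of a program $P$
on $(J,S,L)$ is given by the first case below that applies. If none applies,
$P$ abstains.
\begin{itemize}
\item For a default literal $L=\nt l$: \emph{no}, if $P$ has an applicable
 rule with head $l$; \emph{yes}, if $P$ has a rule with head $\nt l$ or $\lnot
 l$ and body included in $S$.
\item For an objective literal $L=l$: \emph{no}, if $\nt\lnot l\notin S$ or
 $P$ has an applicable rule with head $\nt l$; \emph{yes}, if $P$ has a rule
 with head $l$ and body included in $S$; \emph{no}, if $P$ has an applicable
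 rule with head $\lnot l$.
\end{itemize}

\begin{lemma}\label{lem:vote}
$L\in\Phi(S)$ if and only if the last component of $\bP$ that votes on
$(J,S,L)$ votes yes, or all components abstain and $L$ is a default literal.
\end{lemma}
\begin{proof}
For $L=\nt l$, let $i=\max(t(l),t_S(\nt l),t_S(\lnot l))$. If $i=-1$, all
components abstain and $L\in\Phi(S)$. Otherwise $P_i$ is the last to vote, and
it votes yes exactly when $t(l)<i$, that is, when $L\in\Phi(S)$.

For $L=l$ with $\nt\lnot l\notin S$, all components vote no and
$L\notin\Phi(S)$. For $L=l$ with $\nt\lnot l\in S$, let $i=\max(t(\nt
l),t_S(l),t(\lnot l))$. If $i=-1$, all components abstain and
$L\notin\Phi(S)$. Otherwise $P_i$ is the last to vote, and it votes yes
exactly when $t(\nt l)<i=t_S(l)$, that is, when $L\in\Phi(S)$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:upper}.} \emph{There is a uniform one-step
transformation with at most $2n\log n+O(n)$ atoms such that $I\mapsto
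I\cap\Lit$ is a bijection from $\RD{\tau(\bP)}$ to $\ERD{\bP}$ for every
$\bP$.}

\begin{proof}
Since $\binom{y}{\lfloor y/2\rfloor}\geq2^y/(y+1)$, there is a set $Y$ of
$2n\log n+O(n)$ new atoms in which the certificates $c$ can be assigned
distinct subsets $Y_c$ of equal size. Let $X$ consist of $Y$, $\Lit$, a new
atom $f$, and new atoms $l^1,l^2$ for each $l\in\Lit$. Thus $|X|=|Y|+6n+1$.
For $L=\nt l$, we write $L^e$ for the literal $\nt l^e$.

The translation of $P$ contains, for every certificate $c=(J,\lambda)$, the
rules
\begin{align}
 y&\leftarrow\{\nt z\mid z\in Y\setminus Y_c\}.&&\text{for }y\in Y_c,
   \label{eq:guess}\\
 l&\leftarrow Y_c.&&\text{for }l\in J,\notag\\
 f&\leftarrow\nt f,\ Y_c,\ \nt L^1.&&\text{for }L\in J^*,\notag\\
 f&\leftarrow\nt f,\ Y_c,\ L^2.&&\text{for }L\in J^*\text{ with }
   \lambda(L)\geq2.\notag
\end{align}
In addition, for all $L\in J^*$ and $e\in\{1,2\}$ with $e\leq\lambda(L)$, it
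contains $(L^e\leftarrow Y_c.)$ if $P$ votes yes on
$(J,S^c_{\lambda(L)-e},L)$, and $(\nt L^e\leftarrow Y_c.)$ if $P$ votes no.
The rules~\eqref{eq:guess} are the folklore way of generating an antichain of
stable models.

Let $I\in\RD{\tau(\bP)}$. Then $u(K)>u(\nt K)$ for every $K\in I^*$. No rule
of $\tau(\bP)$ has a head $\nt x$ with $x\in Y\cup\Lit\cup\{f\}$, so such an
$x$ is in $I$ exactly when it is the head of an applicable rule. Thus
$M=I\cap Y$ is the union of all $Y_c$ with $M\subseteq Y_c$. There is at least
one such $c$, since otherwise $M$ would be empty and every $c$ would qualify.
Hence $M=Y_c$ for a unique $c=(J,\lambda)$.

Only rules belonging to this $c$ can be applicable, so $I\cap\Lit=J$. No
component votes both ways on a triple, so Lemma~\ref{lem:vote} gives, for
$L\in J^*$ and $e\in\{1,2\}$ with $e\leq\lambda(L)$,
\begin{equation}\label{eq:flags}
 L^e\in I^*\quad\text{if and only if}\quad
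 L\in\Phi\bigl(S^c_{\lambda(L)-e}\bigr).
\end{equation}
The atoms $l^2$ not covered by~\eqref{eq:flags} have no applicable rules and
are false. Every rule for $f$ has $\nt f$ in its body, so $f\notin I$, and
therefore no rule for $f$ is applicable. By~\eqref{eq:flags}, $c$ is exact.
Moreover, $c$ determines $I$.

Conversely, let $c=(J,\lambda)$ be exact. Define $I$ by $I\cap Y=Y_c$,
$I\cap\Lit=J$ and~\eqref{eq:flags}, with all remaining atoms false. By
exactness no rule for $f$ is applicable. Together with Lemma~\ref{lem:vote},
this gives $u(K)>u(\nt K)$ for all $K\in I^*$. Now $\Psi(\emptyset)$ contains
$\nt z$ for all $z\in Y\setminus Y_c$, so $S=\Psi^2(\emptyset)$ includes
$Y_c$. Then $S$ includes the body of every applicable rule, so $u_S=u$ and
$\Psi(S)=I^*$. Thus $I$ is an RD-model.

The RD-models therefore correspond bijectively to the exact certificates, and
Lemma~\ref{lem:exact} completes the proof.
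\end{proof}

\noindent\textbf{Theorem~\ref{thm:poly}.} \emph{For every $w\geq1$ there is a
uniform one-step polynomial-time transformation with $O(wn\log n)$ atoms and
decoding $I\mapsto I\cap\Lit$ that is faithful on programs of width at most
$w$.}

\begin{proof}
Assign distinct binary words of length $z=\lceil\log(4n+2)\rceil$ to the $4n$
literals and to two symbols $\top$ and $\bot$. For a body $B$, let $\code(B)$
list the words of its literals in a fixed order, padded with the word of
$\top$ to fill $w$ slots.

For each $l\in\Lit$, the set $X$ contains $l$, new atoms
$a_l,s_{l,1},\dots,s_{l,w}$, and a \emph{register} of $wz$ new atoms $x$, each
with a companion $x'$. Let $[l:v]$ be the set of literals saying that the
register of $l$ begins with the word $v$. Let $[l,j:K]$ be the set of literals
saying that its $j$-th slot holds the word of $K$.

Let $V(P,l)$ be the set of codes of the bodies of the rules of $P$ with head
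$l$. Among the words of length at most $wz$ that are not a prefix of any
member of $V(P,l)$, let $V'(P,l)$ contain those that are minimal in the prefix
order. Then $|V'(P,l)|\leq2wz|V(P,l)|+1$, and a word of length $wz$ lies
outside $V(P,l)$ exactly when it has a prefix in $V'(P,l)$.

For all register atoms $x$, all $l\in\Lit$, all slots $j$ and all literals $K$
over $\A$, the translation of $P$ contains
\begin{gather}
 x\leftarrow\nt x'.\qquad x'\leftarrow\nt x.\qquad
 s_{l,j}\leftarrow[l,j:\top].\qquad s_{l,j}\leftarrow[l,j:K],K.\notag\\
 l\leftarrow a_l,\ \nt\lnot l,\ s_{l,1},\dots,s_{l,w}.\label{eq:main}
\end{gather}
For all $l\in\Lit$ it also contains
\begin{align*}
 l&\leftarrow B,\nt l. & a_l&\leftarrow[l:\code(B)].
   &&\text{for }(l\leftarrow B.)\in P,\\
 \nt l&\leftarrow B. & \nt a_l&\leftarrow B.
   &&\text{for }(\nt l\leftarrow B.)\in P,\\
 \nt l&\leftarrow B. & \nt a_l&\leftarrow B,[l:v].\quad(v\in V'(P,l))
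   &&\text{for }(\lnot l\leftarrow B.)\in P.
\end{align*}
The bounds on atoms and time are immediate. Let $\bP=\seq{P_i}_{i<m}$. For
every $S$ and every $l\in\Lit$,
\begin{equation}\label{eq:neg}
 u_S(\nt l)=\max(t_S(\nt l),t_S(\lnot l)).
\end{equation}

\emph{Every RD-model decodes to an extended RD-model.} Let
$I\in\RD{\tau(\bP)}$ and $J=I\cap\Lit$. For $l\in J$, the only rule with head
$l$ that can be applicable is~\eqref{eq:main}. So $a_l\in I$ and $\lnot
l\notin I$, and in particular $J$ is an interpretation.

For $l\in J$, put $i_l=u(a_l)$, so that $i_l>u(\nt a_l)$. The register of $l$
holds $\code(B_l)$ for some body $B_l$, and $P_{i_l}$ is the last component
containing $(l\leftarrow B_l.)$. We have $i_l>u(\nt a_l)\geq t(\nt l)$. We
also have $i_l\geq t(\lnot l)$. Indeed, if $j=t(\lnot l)>i_l$, then
$\code(B_l)\notin V(P_j,l)$, which would give $u(\nt a_l)\geq j$.

Let $Z=\lfp\Phi$. We show by induction on $k$ that $\Psi^k(\emptyset)\cap
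J^*\subseteq Z$. Assume this for $S=\Psi^k(\emptyset)$. If $l\notin J$ and
$\nt l\in\Psi(S)$, then by~\eqref{eq:neg} and the rules $(l\leftarrow B,\nt
l.)$,
\[
 \max(t_Z(\nt l),t_Z(\lnot l))\geq u_S(\nt l)>u(l)\geq t(l),
\]
so $\nt l\in Z$. If $l\in J\cap\Psi(S)$, then $S$ includes the body
of~\eqref{eq:main}. The atoms $s_{l,j}$ can all be in $S$ only if
$B_l\subseteq S$. Hence $B_l\cup\{\nt\lnot l\}\subseteq Z$ and $t_Z(l)\geq
i_l$, so $l\in Z$. It follows that $Z=J^*$.

\emph{Every extended RD-model is obtained.} Let $J\in\ERD{\bP}$ and
$Z_k=\Phi^k(\emptyset)$. For $l\in J$, take $k$ with $l\in Z_{k+1}\setminus
Z_k$, put $i_l=t_{Z_k}(l)$, and choose $(l\leftarrow B_l.)\in P_{i_l}$ with
$B_l\subseteq Z_k$. Define $I$ as follows. The atoms $l$, $a_l$ and $s_{l,j}$
are true exactly when $l\in J$. The register of $l$ holds $\code(B_l)$ if
$l\in J$, and $\bot$ in every slot otherwise. Each companion $x'$ has the
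opposite value to $x$.

Let $S=\lfp\Psi$. It contains all true literals over register atoms and
companions. For $l\notin J$, no rule with head $a_l$ or $s_{l,j}$ is
applicable, so $\nt a_l,\nt s_{l,j}\in S$. Also $u(l)=t(l)$,
because~\eqref{eq:main} is not applicable. For $l\in J$ we have $u_S(a_l)\geq
i_l$. We also have $u(\nt a_l)<i_l$, because $t(\nt l)<i_l$, $t(\lnot l)\leq
i_l$ and $\code(B_l)\in V(P_{i_l},l)$. Hence $a_l\in S$.

Finally we show by induction that $Z_k\subseteq S$. A default literal in
$Z_{k+1}$ belongs to $S$ by~\eqref{eq:neg} and the equation $u(l)=t(l)$. For
an objective literal $l\in Z_{k+1}\setminus Z_k$, we have $B_l\cup\{\nt\lnot
l\}\subseteq Z_k\subseteq S$. So all $s_{l,j}$ belong to $S$, and the copy
of~\eqref{eq:main} in the last component gives $u_S(l)=m-1$. Since $l$ and
$\nt\lnot l$ are in $\Phi(J^*)$, both $t(\nt l)$ and $t(\lnot l)$ are less
than $m-1$. By~\eqref{eq:neg}, $u(\nt l)<m-1$, and so $l\in S$. All literals
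of $I^*$ have now been shown to lie in $S$, so $I\in\RD{\tau(\bP)}$.
\end{proof}

\end{document}
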